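# Separating sample structure from polygenicity without a heritability model: rerandomized sign concordance estimator and sharp minimax thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The bivariate rerandomized inverse variance weighted (BRIVW) estimator corrects Mendelian randomization for the winner's curse once the variance inflation and correlation caused by sample structure are known. These inputs come from linkage disequilibrium (LD) score regression, which needs a model for how heritability is spread over the genome. We determine how accurately they can be estimated with no such model, when effect sizes are arbitrary and only their directions are independent across variants.

We propose the rerandomized sign concordance (RSC) estimator. When all causal variants are observed, its confidence intervals are valid in finite samples for every genetic architecture. We also derive the minimax rate in terms of the LD matrix and the total heritability. With $p$ variants, regular and well-conditioned LD, and average signal of constant order, RSC attains the optimal rate $p^{-1/2}$, while the worst-case bias of LD score regression does not vanish.

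When only $k$ of the $M$ variants in each of $J$ LD blocks are observed, there are exactly three regimes for almost every LD matrix. The minimax rate is $J^{-1/2}$ if $M\le 2k-2$, and $1/\log J$ if $2k-1\le M<k(k+1)/2$. Otherwise no estimator is uniformly consistent. The first threshold is that of real phase retrieval. Finally, we give conditions under which BRIVW remains asymptotically normal with RSC inputs computed from the same data.

*Keywords:* LD score regression, Mendelian randomization, minimax estimation, phase retrieval, sample structure

## 1 Introduction

Summary statistics from a genome-wide association study (GWAS) mix polygenic signal with estimation error. Sample overlap and residual population stratification inflate this error and correlate it across traits. In Mendelian randomization (MR), the correlation carries the winner's curse from the exposure to the outcome. Liu et al. (2026) address this with the BRIVW estimator, which extends the rerandomization of Ma, Wang, and Wu (2023). Like MR-APSS (Hu et al. 2022), BRIVW takes the sample-structure parameters from LD score regression (LDSC; Bulik-Sullivan et al. 2015a, b) and treats them as known. Liu et al. list this dependence as their first limitation and call for other estimators of sample structure.

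LDSC makes two assumptions about genetic effects. They are uncorrelated across variants, and their expected size is unrelated to LD. The second is known to fail (Gazal et al. 2017), and estimates of confounding change with the heritability model that replaces it (Speed and Balding 2019). Stratified LDSC (Finucane et al. 2015) and methods using the full LD matrix (Ning, Pawitan, and Shen 2020; Song et al. 2022) still specify such a model. Hou et al. (2019) estimate heritability without one, but do not allow an unknown intercept. Empirical null methods for independent statistics assume sparsity instead, and converge only logarithmically when a fixed fraction of effects is nonzero (Cai and Jin 2010).

It is therefore natural to ask whether sample structure can be separated from polygenicity without any heritability model, and at what accuracy. We keep independence of effect directions and leave effect sizes unrestricted apart from their total. We first show that the per-variant moments used by LDSC then fail to identify sample structure. The missing information lies in the agreement of signs between linked variants, which the RSC estimator extracts. We prove matching upper and lower bounds for the minimax risk, and show that unobserved causal variants produce two sharp transitions. To our knowledge, neither the rates nor the transitions were known.

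Several ingredients have earlier sources. Adding noise to make a covariance matrix diagonal underlies fixed-design knockoffs (Barber and Candès 2015; Li and Fithian 2021). Following randomization by Rao–Blackwellization is the strategy of Ma, Wang, and Wu (2023) and Liu et al. (2026). Quadratic forms that eliminate unknown variances go back to Rao (1970). The threshold $2k-1$ for recovering a vector from unsigned measurements is due to Balan, Casazza, and Edidin (2006).

Section 2 sets up the model, and Section 3 recalls BRIVW. Section 4 develops the estimator and states the results, and Section 5 discusses their scope. Proofs are in Appendices A–D.

## 2 Notation and Assumptions

Let $Z$ be the $p\times2$ matrix of z-scores, with rows $Z_j^\top=(X_j,Y_j)$ for the exposure and the outcome. Let $R$ be the LD correlation matrix, which is positive definite and, until Section 4.5, known. The columns of the $p\times 2$ matrix $B$ contain the standardized causal effects, multiplied by the square roots of the sample sizes $n_X$ and $n_Y$.

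**Assumption 1.** The z-scores satisfy
$$Z=RB+R^{1/2}EC^{1/2},\qquad C=\begin{pmatrix}c_1&c_{12}\\c_{12}&c_2\end{pmatrix},$$
where $E$ has independent standard normal entries and is independent of $B$. Moreover, $0\prec C\preceq\bar cI$ for a known constant $\bar c\ge2$.

**Assumption 2.** Row $j$ of $B$ is $\epsilon_ja_j^\top$, where $\epsilon_1,\dots,\epsilon_p$ are independent uniform signs and $a_1,\dots,a_p\in\mathbb R^2$ are arbitrary.

**Remark.** Assumption 1 is the usual summary-statistic model (Zhu and Stephens 2017) with unknown intercepts. The correlation used by BRIVW is $\rho=c_{12}/\sqrt{c_1c_2}$. Under Assumption 2, effects may be sparse or dense, heavy-tailed, clustered, and related to LD in any way. The two coordinates of $a_j$ are unrestricted, so any causal effect and any correlated pleiotropy are allowed. Random $a_j$ are covered by conditioning.

The total signal is $\sum_j|a_j|^2=n_Xh_X^2+n_Yh_Y^2$, where $h_X^2$ and $h_Y^2$ are the heritabilities. Let $H$ be an upper bound for it, such as $n_X+n_Y$. The minimax risk is
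$$\mathcal R=\inf_{\hat C}\ \sup_{C,\ \sum_j|a_j|^2\le H}\mathbb E\|\hat C-C\|.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. The letter $K$ denotes a positive constant that may change between occurrences. It depends only on quantities that the statement at hand holds fixed. The symbol $\asymp$ means equality up to such constants, and $\Theta_p$ is its analogue in probability.

## 3 Overview of the BRIVW Estimator

BRIVW uses a pruned set of $p_0$ independent variants. It draws $\xi_j\sim N(0,\eta^2)$ and selects $\mathcal S_\lambda=\{j:|X_j/\sqrt{c_1}+\xi_j|>\lambda\}$. Put $q(u)=\Pr(|u+\xi_j|>\lambda)$ and $\ell=q'/q$. Let $\ell_j$ and $\ell_j'$ be the values of $\ell$ and $\ell'$ at $X_j/\sqrt{c_1}$, and let $r_j$ be the ratio of the reported exposure and outcome standard errors. Define
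$$N_j=r_j\{(X_j-\sqrt{c_1}\ell_j)(Y_j-c_{12}\ell_j/\sqrt{c_1})-c_{12}(1-\ell_j')\},$$
$$D_j=r_j^2\{(X_j-\sqrt{c_1}\ell_j)^2-c_1(1-\ell_j')\}.$$
With sums over $\mathcal S_\lambda$, the estimator of the causal effect $\beta$ and its variance estimator are
$$\hat\beta=\frac{\sum N_j}{\sum D_j},\qquad \hat V=\frac{\sum(N_j-\hat\beta D_j)^2}{(\sum D_j)^2}.$$

Let $p_\lambda=|\mathcal S_\lambda|$, let $\kappa_\lambda$ be the mean squared standardized strength of the selected instruments, and put $v_\lambda^2=(1+\kappa_\lambda)p_\lambda$. By the *BRIVW conditions* we mean Assumptions 1–4 of Liu et al. (2026), with $\lambda$, $\eta$ and $C$ fixed and $\kappa_\lambda\sqrt{p_\lambda}\to\infty$ in probability. They require standard errors of a common order, balanced pleiotropy of at most that order, and no dominant instrument. For known $C$, their Theorem 1 and Appendix C show that $\hat V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,1)$ and
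$$\sum D_j=\Theta_p(\kappa_\lambda p_\lambda),\qquad \sum D_j^2=o_p(\kappa_\lambda^2p_\lambda^2),\qquad \sum(N_j-\hat\beta D_j)^2=\Theta_p(v_\lambda^2).\tag{1}$$

These conclusions need an accurate $C$. Suppose that $c_1=c_2=r_j=1$ and that $\rho$ is misspecified by $\Delta$. Let $\gamma_j$ be the mean of $X_j$ given $B$, and let $\pi(\gamma_j)$ be its selection probability. By Stein's identity, the expected numerator changes by
$$-\Delta\sum_j\mathbb E\{q(X_j)+X_jq'(X_j)-q''(X_j)\}=-\Delta\sum_j\{\pi(\gamma_j)+\gamma_j\pi'(\gamma_j)\}.$$
Since $\gamma_j\pi'(\gamma_j)\ge0$, the change is at least $|\Delta|\,\mathbb Ep_\lambda$ in magnitude. The numerator fluctuates on the scale $v_\lambda$, so $\Delta$ must be small relative to $\sqrt{(1+\kappa_\lambda)/p_\lambda}$.

## 4 Methods

### 4.1 Bias of LDSC without a heritability model

Under Assumptions 1–2,
$$\mathbb EZ_jZ_j^\top=C+\sum_lR_{jl}^2\,a_la_l^\top.\tag{2}$$
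LDSC replaces $a_la_l^\top$ by a constant matrix and estimates $C$ as a regression intercept. Without that restriction, these equations do not determine $C$.

**Lemma 1.** Let $\delta=\min\{1,\lambda_{\min}(R)H/p\}$. There are two parameter values with $\sum_j|a_j|^2\le H$, $c_1=c_2=1$ and $\rho=\pm\delta/2$ under which $\mathbb EZ_jZ_j^\top$ is the same for every $j$. Hence every estimator of $\rho$ that is affine in the matrices $Z_jZ_j^\top$ has worst-case absolute bias at least $\delta/2$.

The lemma covers LDSC and stratified LDSC with any prespecified weights and annotations. For well-conditioned $R$ and $H\asymp p$, their worst-case bias does not tend to zero.

### 4.2 The RSC estimator

It suffices to estimate $c=v^\top Cv$ for a unit vector $v$. The choices $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$ give $c_1$, $c_2$ and $c_{12}+(c_1+c_2)/2$.

Let $\Omega=R^{-1}$, $\omega_j=\Omega_{jj}\ge1$ and $P_{jl}=\Omega_{jl}/\sqrt{\omega_j\omega_l}$. The conditional z-scores $t_j=(\Omega Zv)_j/\sqrt{\omega_j}$ satisfy
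$$t\mid\epsilon\sim N(\epsilon\circ\mu,\ cP),\qquad \mu_j=a_j^\top v/\sqrt{\omega_j}.\tag{3}$$
In these coordinates the signals are independent, so all dependence comes from the noise.

Let $\Lambda\ge\|P\|$. We may take $\Lambda=b+1$ when each row of $\Omega$ has at most $b$ nonzero off-diagonal entries, however ill-conditioned $R$ is. Sparse precision matrices describe human LD well (Salehi Nowbandegani et al. 2023). For tuning constants $d_j\ge0$, define
$$s_j^2=2\bar c\Lambda(1+d_j),\qquad W_{jl}=\frac{P_{jl}}{s_js_l}\mathbf 1\{j\ne l\},\qquad \mathcal I(d)=\sum_{j\ne l}\frac{P_{jl}^2}{(1+d_j)(1+d_l)}.$$
Then $\bar c\|W\|\le1/2$ and $\|W\|_F=\sqrt{\mathcal I(d)}/(2\bar c\Lambda)$.

We first rerandomize. For a candidate value $x\in[0,\bar c]$, draw independent noise $\zeta\sim N(0,I-xW)$ and record the signs
$$\sigma_j=\operatorname{sign}(t_j/s_j+\zeta_j).$$
The added noise cancels the correlation in (3) exactly when $x=c$. The concordance $\sigma^\top W\sigma$ therefore indicates whether $x$ is too small or too large.

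We next Rao–Blackwellize. Let $\Phi_2(\cdot,\cdot;r)$ and $\phi_2(\cdot,\cdot;r)$ be the standard bivariate normal distribution function and density with correlation $r$. Put
$$\Psi(y_1,y_2;r)=4\Phi_2(y_1,y_2;r)-2\Phi(y_1)-2\Phi(y_2)+1.$$
Averaging over $\zeta$ gives
$$Q(x)=\mathbb E(\sigma^\top W\sigma\mid Z)=\sum_{j\ne l}W_{jl}\,\Psi\!\left(\frac{t_j}{s_j},\frac{t_l}{s_l};-xW_{jl}\right).$$
By the identity $\partial_r\Phi_2=\phi_2$ (Plackett 1954), $Q$ is strictly decreasing whenever $W\ne0$. The RSC estimator is
$$\hat c=\arg\min_{0\le x\le\bar c}|Q(x)|.$$

For inference, let $T=\varepsilon^\top W\varepsilon$, where $\varepsilon$ is a vector of independent uniform signs. Its distribution is known. Define
$$\tau_\alpha=\min_{u\ge0}\{u+\alpha^{-1}\mathbb E(|T|-u)_+\},\qquad \mathrm{CI}_\alpha=\{x\in[0,\bar c]:|Q(x)|\le\tau_\alpha\}.$$
Neither the estimator nor this interval involves any random draw.

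**Theorem 1.** Suppose that (3) holds with independent uniform signs $\epsilon_j$ and a correlation matrix $P\ne I$.

(i) At $x=c$, the $\sigma_j$ are independent uniform signs, whatever $\mu$ is. Consequently $\mathbb EQ(c)=0$ and $\Pr(c\in\mathrm{CI}_\alpha)\ge1-\alpha$.

(ii) Let $\theta$ be the fraction of $\mathcal I(d)$ contributed by pairs with $|\mu_j|\le s_j$ and $|\mu_l|\le s_l$. For an absolute constant $K$,
$$\mathbb E|\hat c-c|\le\frac{K\bar c\Lambda}{\theta\sqrt{\mathcal I(d)}},\qquad \mathbb E\operatorname{length}(\mathrm{CI}_\alpha)\le\frac{K\bar c\Lambda}{\theta\sqrt{\alpha\,\mathcal I(d)}}.$$

The theorem places no bound on the effects. Suppose, for example, that $d=0$ and that pairs of noncausal variants carry a fixed fraction of $\mathcal I(0)$. The error bound is then free of the GWAS sample size and of the size of the remaining effects.

### 4.3 Minimax optimality

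To choose $d$, consider the allocation of heritability that destroys the most information:
$$\mathcal I_H=\min\Big\{\mathcal I(d):d_j\ge0,\ \sum_j\omega_jd_j\le H\Big\}.$$
This is a convex program in known quantities. Let $d^*$ be a minimizer.

**Theorem 2.** Suppose that Assumptions 1–2 hold.

(i) With $d=d^*$, we have $\theta\ge1/2$ whenever $\sum_j|a_j|^2\le H$. The RSC estimator then has risk at most $K\Lambda\mathcal I_H^{-1/2}$, and
$$\mathcal R\le K\min\{1,\ p^{-1/2}+H/p,\ \Lambda\mathcal I_H^{-1/2}\}.$$

(ii) For every $R$, we have $\mathcal R\ge p^{-1/2}/15$. If the eigenvalues of $R$ lie in a fixed interval $[1/L,L]$, or if $H\ge\operatorname{tr}\Omega$, then also
$$\mathcal R\ge K^{-1}\min\{1,\ p^{-1/2}+H/p,\ \mathcal I_H^{-1/2}\}.$$
These lower bounds hold for each entry of $C$, and for $\rho$ even when $c_1=c_2=1$ is known.

The bounds match for every well-conditioned LD matrix and every $H$, with no block structure required. The middle term is attained by $Z^\top\Omega Z/p$, which ignores the signal altogether.

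The rate simplifies when LD is widespread. Call LD *regular* if, for a fixed $L$,
$$\|P\|\le L,\qquad \mathcal I(0)\ge p/L,\qquad \max_j\omega_j\le L\min_j\omega_j.$$
This includes the Markov model $R_{jl}=r^{|j-l|}$, uniformly over $r\in[1/2,1)$.

**Corollary 1.** Under Assumptions 1–2 and regular LD,
$$\mathcal R\asymp\min\left\{1,\ \frac{1+H/\operatorname{tr}\Omega}{\sqrt p}\right\}.$$
The RSC estimator with $\Lambda=L$ and the common value $d_j=L^4H/\operatorname{tr}\Omega$ attains this rate.

If $R$ is also well-conditioned, uniformly consistent estimation is therefore possible exactly when $H=o(p^{3/2})$. By Lemma 1, LDSC requires $H=o(p)$. RSC also works when all LD scores are equal, in which case the LDSC intercept is not defined.

### 4.4 Unobserved causal variants

So far every causal variant has had a z-score. Now consider $J$ independent blocks with a common LD matrix. Each block has $M$ possibly causal variants, of which the first $k\ge2$ are observed.

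In this subsection, $R$ is the $k\times k$ LD matrix of the observed variants and $\Omega=R^{-1}$. Let $R_*$ be the $k\times M$ matrix of their correlations with all variants in the block. Assumption 1 becomes
$$Z^{(i)}=R_*B^{(i)}+R^{1/2}E^{(i)}C^{1/2},\qquad i=1,\dots,J,$$
and Assumption 2 applies to all $JM$ variants. We fix the LD matrix, set $H=hJ$ for a fixed $h>0$, and let $J\to\infty$.

Write $U=\Omega R_*$, with columns $u_1,\dots,u_M$, and let $\mathcal U=\operatorname{span}\{u_1u_1^\top,\dots,u_Mu_M^\top\}$. Call two nonzero vectors $f,g\in\mathbb R^k$ *disjoint* if
$$(U^\top f)\circ(U^\top g)=0.$$
This means that no variant contributes signal to both $f^\top\Omega Z^{(i)}$ and $g^\top\Omega Z^{(i)}$.

**Theorem 3.** In this model the following statements hold.

(i) If some disjoint pair satisfies $f^\top\Omega g\ne0$, then $\mathcal R\asymp J^{-1/2}$. The RSC estimator applied to these two contrasts attains the rate, and its intervals are valid in finite samples.

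(ii) If there is no disjoint pair and $\Omega\notin\mathcal U$, then $\mathcal R\asymp1/\log J$.

(iii) If $\Omega\in\mathcal U$, then $\mathcal R\asymp1$.

For Lebesgue-almost every LD matrix, the case depends only on $k$ and $M$:

| Variants per block | Minimax risk |
|---|---|
| $M\le2k-2$ | $J^{-1/2}$ |
| $2k-1\le M<k(k+1)/2$ | $1/\log J$ |
| $M\ge k(k+1)/2$ | bounded away from zero |

Thus the parametric rate is generically available exactly when at least $M/2+1$ variants per block are observed. In the middle regime, second moments still identify $C$, and a quadratic statistic converges at rate $J^{-1/2}$ if the effects are uniformly bounded. With only a heritability bound, however, rare large effects spread over many scales can imitate sample structure and force the logarithmic rate.

### 4.5 Estimated LD and inference on the causal effect

We return to the model of Section 2 and first allow $R$ to come from a reference panel of size $m$.

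**Corollary 2.** Suppose that Assumptions 1–2 hold and that LD is regular and block diagonal, with bounded block size. Let the estimated blocks $\hat R_i$ be correlation matrices that are independent of each other and of $Z$. Suppose that $R_i$ and $\hat R_i$ have eigenvalues in $[1/L,L]$, and that
$$\|\mathbb E\hat R_i-R_i\|+\mathbb E\|\hat R_i-R_i\|^2\le L/m.$$
Then the RSC estimator computed from $\hat R$, with $\Lambda=L$ and $d_j=L^4H/p$, has risk at most $K(1+H/p)(p^{-1/2}+m^{-1})$.

A panel of order $\sqrt p$ individuals thus preserves the minimax rate. The last result removes the assumption in Liu et al. (2026) that $C$ is known.

**Theorem 4.** Suppose that Assumptions 1–2 hold with $\Lambda$ bounded, and that the pruned variants satisfy the BRIVW conditions given the exposure effects. Suppose also that
$$\mathcal I_H\to\infty,\qquad \frac{p_\lambda}{(1+\kappa_\lambda)\mathcal I_H}\xrightarrow{p}0.$$
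Compute $\hat C$ from the same z-scores by RSC with $d=d^*$, and use it for both selection and estimation in BRIVW. The resulting $\tilde\beta$ and $\tilde V$ satisfy
$$\tilde\beta\xrightarrow{p}\beta,\qquad \tilde V^{-1/2}(\tilde\beta-\beta)\xrightarrow{d}N(0,1).$$

Under regular LD and $H=O(p)$, the additional conditions hold whenever pruning retains $o(p)$ variants.

## 5 Discussion

We have shown that independent effect directions suffice to separate sample structure from polygenicity at the parametric rate, provided that enough variants are observed. No heritability model is needed, and the resulting estimates can replace LDSC in BRIVW. When at most half of the variants are observed, a polynomial rate generically requires some further restriction on effect sizes.

The results have several limitations. First, Assumption 2 cannot simply be dropped. For arbitrary fixed signs, the minimax risk is at least of order $\min\{1,H/\operatorname{tr}\Omega\}$ (Appendix B.2), so correlated effect directions at linked variants remain a source of bias. Second, Assumption 1 requires the noise to follow the LD matrix, which is only an approximation for stratification. Third, Theorem 3 treats blocks of fixed size with common LD and leaves a null set of LD matrices unclassified. Finally, the optimality statements concern rates rather than constants, and we have not evaluated the method in simulations or real data.

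# Supporting Information

## Appendix A. Bias of LDSC and properties of the RSC estimator

### A.1 Proof of Lemma 1

The Schur product theorem gives $R\circ R\succeq\lambda_{\min}(R)I$. Hence $g=(R\circ R)^{-1}\mathbf 1$ satisfies $\sum_j|g_j|\le p/\lambda_{\min}(R)$. This vector is an unconstrained version of the weights of Speed et al. (2012).

Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and take
$$C=I\pm\frac\delta2S,\qquad a_j=\sqrt{\delta|g_j|/2}\,\big(1,\mp\operatorname{sign}g_j\big)^\top.$$
Then $\sum_j|a_j|^2\le H$ and $a_ja_j^\top=\frac\delta2(|g_j|I\mp g_jS)$. Because $(R\circ R)g=\mathbf 1$, the terms in $S$ cancel in (2). The remaining terms do not depend on the choice of sign. ∎

### A.2 Mean and variance of the estimating function

**Lemma A.1.** For every $x\in[0,\bar c]$,
$$(c-x)\,\mathbb EQ(x)\ge\frac{\theta}{18}(c-x)^2\|W\|_F^2,\qquad \operatorname{Var}Q(x)\le26\|W\|_F^2.$$

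*Proof.* Put $\nu_j^2=1+c/s_j^2\in[1,3/2]$. Given $\epsilon$, the vector with coordinates $t_j/s_j+\zeta_j$ is normal, with means $\epsilon_j\mu_j/s_j$ and covariance
$$\Sigma=\operatorname{diag}(\nu_j^2)+(c-x)W,\qquad \tfrac12I\preceq\Sigma\preceq2I.\tag{A1}$$
Let $y_j=\mu_j/(s_j\nu_j)$ and $r_{jl}=(c-x)W_{jl}/(\nu_j\nu_l)$, so that $|r_{jl}|\le1/2$. For $j\ne l$,
$$\mathbb E(\sigma_j\sigma_l\mid\epsilon)=\Psi(\epsilon_jy_j,\epsilon_ly_l;r_{jl}).$$
At correlation zero, $\Psi$ is a product of odd functions, and its average over $\epsilon$ vanishes. Plackett's identity therefore gives
$$\mathbb E\sigma_j\sigma_l=4\int_0^{r_{jl}}\mathbb E\,\phi_2(\epsilon_jy_j,\epsilon_ly_l;r)\,dr.$$
Thus $(c-x)W_{jl}\mathbb E\sigma_j\sigma_l\ge0$ for every pair. If $|\mu_j|\le s_j$ and $|\mu_l|\le s_l$, the integrand is at least $e^{-2}/(2\pi)$. For such a pair,
$$(c-x)W_{jl}\mathbb E\sigma_j\sigma_l\ge4\cdot\frac23\cdot\frac{e^{-2}}{2\pi}(c-x)^2W_{jl}^2\ge\frac{(c-x)^2W_{jl}^2}{18}.$$
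Summing proves the first claim.

For the second claim, it suffices to bound $\operatorname{Var}(\sigma^\top W\sigma)$. Write the noise in (A1) as $G+G'$, with independent $G\sim N(0,\Sigma-I/2)$ and $G'\sim N(0,I/2)$. Given $G$, the signs $\sigma_j$ are independent. Their conditional means $f_j=f_j(G_j)$ are odd functions with derivative at most $2/\sqrt\pi$. In particular, $\mathbb Ef=0$.

Since $\|\Sigma-I/2\|\le3/2$ and $(3/2)(4/\pi)<2$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}F(f)\le2\,\mathbb E|\nabla F(f)|^2$$
for every smooth $F$. Applying this to each coordinate of $Wf$, and then to $f^\top Wf$, yields
$$\mathbb E|Wf|^2\le2\|W\|_F^2,\qquad \operatorname{Var}(f^\top Wf)\le8\,\mathbb E|Wf|^2\le16\|W\|_F^2.$$
Because $W$ has zero diagonal,
$$\mathbb E(\sigma^\top W\sigma\mid G)=f^\top Wf,\qquad \operatorname{Var}(\sigma^\top W\sigma\mid G)\le4|Wf|^2+2\|W\|_F^2.$$
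The total variance is therefore at most $(16+8+2)\|W\|_F^2$. ∎

### A.3 Proof of Theorem 1

At $x=c$, the covariance in (A1) is diagonal. The variables $t_j/s_j+\zeta_j$ are then independent, continuous and symmetric, so their signs are independent and uniform. Hence $\sigma^\top W\sigma$ has the law of $T$, and $\mathbb EQ(c)=0$. By Jensen's inequality,
$$\mathbb E(|Q(c)|-u)_+\le\mathbb E(|T|-u)_+.$$
Markov's inequality at the minimizing $u$ gives $\Pr(|Q(c)|>\tau_\alpha)\le\alpha$. This proves (i).

For (ii), we have $\mathbb ET^2=2\|W\|_F^2$ and $(|T|-u)_+\le T^2/(4u)$. Thus $\tau_\alpha\le\sqrt{2/\alpha}\,\|W\|_F$. Take $\tau=0$ for the estimator and $\tau=\tau_\alpha$ for the interval.

If $\hat c$, or a point of the interval, exceeds $c+\delta$, then $c+\delta\le\bar c$ and monotonicity gives $Q(c+\delta)\ge-\tau$. For $\delta\ge36\tau/(\theta\|W\|_F^2)$, Lemma A.1 and Chebyshev's inequality bound the probability of this event by
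$$\frac{26\cdot36^2}{\delta^2\theta^2\|W\|_F^2}.$$
The same bound holds below $c-\delta$. Integrating over $\delta$ and substituting the value of $\|W\|_F$ proves (ii). ∎

## Appendix B. Proofs of Theorem 2 and its corollaries

### B.1 Upper bounds

We may assume $P\ne I$, since otherwise $\mathcal I_H=0$ and the RSC bound is vacuous. Put
$$\mathcal I_j=\sum_{l\ne j}\frac{P_{jl}^2}{(1+d_j^*)(1+d_l^*)}.$$
Then $\sum_j\mathcal I_j=\mathcal I_H$ and $\partial_j\mathcal I(d^*)=-2\mathcal I_j/(1+d_j^*)$. The vector $(\mu_j^2)_j$ is feasible in the program defining $\mathcal I_H$. First-order optimality of $d^*$ therefore gives
$$\sum_j\mathcal I_j\frac{\mu_j^2}{1+d_j^*}\le\sum_j\mathcal I_j\frac{d_j^*}{1+d_j^*}\le\mathcal I_H.$$
Since $s_j^2\ge4(1+d_j^*)$, the sum of $\mathcal I_j$ over variants with $|\mu_j|>s_j$ is at most $\mathcal I_H/4$. Pairs containing such a variant contribute at most $\mathcal I_H/2$. Hence $\theta\ge1/2$, and Theorem 1 applies.

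Next,
$$Z^\top\Omega Z=B^\top RB+B^\top R^{1/2}EC^{1/2}+C^{1/2}E^\top R^{1/2}B+C^{1/2}E^\top EC^{1/2}.$$
As $\mathbb E\operatorname{tr}(B^\top RB)\le H$, the estimator $Z^\top\Omega Z/p$ has risk at most
$$K(H+\sqrt H+\sqrt p)/p\le K(p^{-1/2}+H/p).$$
A constant estimator has risk at most $\bar c$. This proves part (i). ∎

### B.2 Lower bounds

The following lemma applies both in the model of Section 2 and in that of Section 4.4.

**Lemma B.1.** Let $0<\delta\le1$. Let $b_+$ and $b_-$ be independent random effect vectors for a single trait, with laws invariant under coordinatewise sign changes. Let $\mathbb P_\pm$ be the law of that trait's z-scores when the effects are $b_\pm$ and the noise level is $c=1\pm\delta/2$. Suppose that
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)+\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le\frac18,\qquad \Pr(|b_+|^2+|b_-|^2>H)\le0.03.$$
Then every entry of $C$ has minimax risk at least $\delta/6$. For $c_{12}$, this holds with $c_1=c_2=1$.

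*Proof.* Take an orthonormal basis $v_1,v_2$ of $\mathbb R^2$. Give $(Zv_1,Zv_2)$ the law $\mathbb P_+\otimes\mathbb P_-$ under one hypothesis and $\mathbb P_-\otimes\mathbb P_+$ under the other. Both are mixtures over $a$ of models satisfying Assumption 2.

With the coordinate basis, $c_1$ and $c_2$ each differ by $\delta$ between the hypotheses. With the basis $(1,\pm1)/\sqrt2$, we have $c_1=c_2=1$, and $c_{12}$ differs by $\delta$.

By Pinsker's inequality, the total variation distance between the hypotheses is at most $1/4$. For any estimator, the two probabilities of an error of at least $\delta/2$ therefore sum to at least $3/4$. After discarding effects that exceed the bound $H$, one of them is still at least $0.345$. The worst-case risk is thus at least $0.345\,\delta/2\ge\delta/6$. ∎

For centered normal laws with covariances $\Sigma_\pm$ and difference $\Delta=\Sigma_+-\Sigma_-$, the sum of the two divergences is
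$$\tfrac12\operatorname{tr}(\Sigma_+^{-1}\Delta\Sigma_-^{-1}\Delta).\tag{B1}$$

*Proof of Theorem 2(ii).* With $b_\pm=0$, expression (B1) is at most $2p\delta^2/3$. Taking $\delta=0.4/\sqrt p$ gives $\mathcal R\ge p^{-1/2}/15$.

For the second bound, set $e_j=d_j^*/100$ in the well-conditioned case, and $e_j=(1+d_j^*)/200$ when $H\ge\operatorname{tr}\Omega$. In both cases $\sum_j\omega_je_j\le H/100$. Let $b_+$ and $b_-$ have independent centered normal coordinates, with variances $\omega_je_j$ and $\omega_j(e_j+\delta)$ respectively. The conditional z-scores then have covariances
$$\Sigma_+=(1+\delta/2)P+\operatorname{diag}(e),\qquad \Sigma_-=(1-\delta/2)P+\operatorname{diag}(e)+\delta I.$$
Hence $\Delta=\delta(P-I)$.

In both cases $\Sigma_\pm\succeq K^{-1}\operatorname{diag}(1+d_j^*)$. In the first case this uses $P\succeq L^{-2}I$. It follows that (B1) is at most $K^2\delta^2\mathcal I_H/2$.

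If $\delta\le H/(100\operatorname{tr}\Omega)$, then $\mathbb E(|b_+|^2+|b_-|^2)\le0.03H$. Markov's inequality and Lemma B.1 now give
$$\mathcal R\ge K^{-1}\min\{1,\ H/\operatorname{tr}\Omega,\ \mathcal I_H^{-1/2}\}.$$
When $H\ge\operatorname{tr}\Omega$, this is the claim. In the well-conditioned case, use $\operatorname{tr}\Omega\le Lp$ and combine the bound with $\mathcal R\ge p^{-1/2}/15$. ∎

If arbitrary fixed signs are allowed, Lemma B.1 needs no invariance. We may then take $b_+=0$ and $b_-\sim N(0,\delta\Omega)$, for which $\mathbb P_+=\mathbb P_-$. This proves the lower bound stated in Section 5.

### B.3 Proof of Corollary 1

Take $d_j=L^4H/\operatorname{tr}\Omega$. Since $\min_j\omega_j\ge\operatorname{tr}\Omega/(Lp)$, at most $p/(4L^3)$ variants have $|\mu_j|>s_j$. Each row of $P$ has squared norm at most $L^2$. Pairs containing these variants therefore contribute at most $p/(2L)\le\mathcal I(0)/2$ to $\mathcal I(0)$. Thus $\theta\ge1/2$, and Theorem 1 gives the upper bound.

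If $H<\operatorname{tr}\Omega$, the lower bound $p^{-1/2}/15$ matches. Otherwise, the feasible choice $d_j=H/\operatorname{tr}\Omega$ gives $\mathcal I_H\le L^2p/(1+H/\operatorname{tr}\Omega)^2$, and Theorem 2(ii) applies. ∎

### B.4 Proof of Corollary 2

The common scale satisfies $s^2\asymp1+H/p$. Because $\operatorname{tr}\Omega\ge p$, we have $\theta\ge1/2$ as in Appendix B.3. Let $\hat Q$ be the estimating function computed from $\hat R$. With $z=Zv$, write
$$s^2\hat Q(x)=\sum_iF_x(\hat R_i,z^{(i)})$$
as a sum over blocks.

The function $\Psi$ has bounded derivatives up to second order when $|r|\le1/2$. Hence $F_x$ is bounded, and its first two derivatives in the matrix argument are at most $K(1+|z^{(i)}|^2/s^2)$. These bounds hold on the convex set of correlation matrices with eigenvalues in $[1/L,L]$. Also, $\mathbb E|z|^2\le Kps^2$. A second-order Taylor expansion and independence across blocks give
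$$|\mathbb Es^2\hat Q(x)-\mathbb Es^2Q(x)|\le Kp/m,\qquad \operatorname{Var}\{s^2\hat Q(x)\}\le Kp.$$
By Lemma A.1, $\mathbb Es^2Q(x)$ has the sign of $c-x$ and magnitude at least $|c-x|p/(Ks^2)$. Since $\hat Q$ is nonincreasing, the argument of Appendix A.3 gives
$$\Pr(|\hat c-c|>\delta)\le\frac{Ks^4}{p\delta^2}\qquad\text{for }\delta\ge Ks^2/m.$$
Integration completes the proof. ∎

## Appendix C. Proof of Theorem 3

For a unit vector $v$, put $y^{(i)}=\Omega Z^{(i)}v$ and $b^{(i)}=B^{(i)}v$. Independently across blocks,
$$y^{(i)}\mid b^{(i)}\sim N(Ub^{(i)},c\Omega).\tag{C1}$$
The numbers $h_i=|b^{(i)}|^2$ are nonrandom, and $\sum_ih_i\le hJ$.

### C.1 Parts (i) and (iii)

In case (i), rescale the disjoint pair so that $f^\top\Omega f=g^\top\Omega g=1$. The first $k$ columns of $U$ form the identity, so $f$ and $g$ have disjoint supports. Hence $r=f^\top\Omega g$ satisfies $0<|r|<1$.

The signals in $f^\top y^{(i)}$ and $g^\top y^{(i)}$ depend on disjoint sets of signs. All $2J$ signals are therefore independent and symmetric, and their squares sum to at most $KJ$. Conditional on their absolute values, (3) holds with a block-diagonal $P$ whose off-diagonal entries within blocks equal $r$. A sufficiently large constant $d_j$ gives $\theta\ge1/2$ and $\mathcal I(d)\asymp J$. Theorem 1 yields the coverage statement and the upper bound. Lemma B.1 with $b_\pm=0$ yields the lower bound.

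In case (iii), write $\Omega=\sum_jx_ju_ju_j^\top$. Give $b_+$ and $b_-$ independent centered normal coordinates, with variances $\delta\max(-x_j,0)$ and $\delta\max(x_j,0)$ in every block. Then $\mathbb P_+=\mathbb P_-$. The expected total signal is $\delta J\sum_j|x_j|$, so Lemma B.1 applies with a small constant $\delta$. ∎

### C.2 Upper bound in part (ii)

Since $\Omega\notin\mathcal U$, there is a symmetric matrix $A$ with $\operatorname{tr}(A\Omega)=1$ and $u_j^\top Au_j=0$ for all $j$. By (C1), $\mathbb E\,y^{(i)\top}Ay^{(i)}=c$. Define
$$w(x)=\left(1-\frac{2\log(1+x)}{\log J}\right)_+,\qquad \check c=\frac1J\sum_iy^{(i)\top}Ay^{(i)}\,w(|y^{(i)}|^2).$$

The ratio $\chi_i=(1+|y^{(i)}|^2)/(1+h_i)$ has a uniformly bounded second moment. Using $\chi|\log\chi|\le1+\chi^2$, we obtain
$$\mathbb E\left|y^{(i)\top}Ay^{(i)}\{w(|y^{(i)}|^2)-w(h_i)\}\right|\le\frac{K(1+h_i)}{\log J}\,\mathbb E\chi_i|\log\chi_i|\le\frac{K(1+h_i)}{\log J}.$$
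Also, $1-w(h_i)\le2h_i/\log J$. The bias of $\check c$ is therefore at most $K/\log J$.

The $i$th summand vanishes when $|y^{(i)}|^2\ge\sqrt J$, so its second moment is at most $K\sqrt J(1+h_i)$. Hence $\operatorname{Var}\check c\le KJ^{-1/2}$, which proves the upper bound. ∎

### C.3 Lower bound in part (ii)

We construct two sign-invariant effect distributions that give identical data distributions at different noise levels. The first step expresses the noise variance as a function of unsigned loadings.

**Lemma C.1.** Suppose that there is no disjoint pair. There is a function $F$ on $\mathbb R^M$ that is smooth and positive away from zero, homogeneous of degree two, even in each coordinate, and satisfies $F(U^\top f)=f^\top\Omega f$ for all $f$.

*Proof.* Let $\Xi(f)=(U^\top f)\circ(U^\top f)$. If $\Xi(f)=\Xi(g)$, then
$$\{U^\top(f-g)\}\circ\{U^\top(f+g)\}=0,$$
which forces $f=\pm g$. For the same reason, the derivative $g\mapsto2(U^\top f)\circ(U^\top g)$ is injective at every $f\ne0$.

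Thus $\Xi$ smoothly embeds the compact manifold $\{f:|U^\top f|=1\}/\{\pm1\}$ in $\mathbb R^M$. The smooth function $\Xi(f)\mapsto\log(f^\top\Omega f)$ on its image extends to a smooth function $F_0$ on $\mathbb R^M$. Take $F(x)=|x|^2\exp\{F_0(x\circ x/|x|^2)\}$ and $F(0)=0$. ∎

Let $\varphi$ be the $N(0,\sigma_0^2I_M)$ density, where $\sigma_0^2=h/(200M)$. Let $\varrho$ be the probability density proportional to $(1+|b|)^{-M-2}$.

**Lemma C.2.** For $0<\delta\le1$, the function
$$m_\delta(x)=\delta^{-1}\{e^{-\delta F(x)/2}-1\}e^{-\sigma_0^2|x|^2/2}$$
is the Fourier transform of a real function $\psi_\delta$. This function is even in each coordinate, has integral zero, and satisfies $|\psi_\delta|\le K\varrho$ uniformly in $\delta$.

*Proof.* Write $\delta^{-1}(e^{-\delta F/2}-1)=-\frac12\int_0^1Fe^{-u\delta F/2}\,du$. By homogeneity of $F$, each derivative of $m_\delta$ of order $n\le M+3$ is bounded away from the origin by
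$$K|x|^{2-n}e^{-\sigma_0^2|x|^2/4},$$
uniformly in $\delta$. In particular, the inverse Fourier transform $\psi_\delta$ is uniformly bounded.

For $|b|\ge1$, split the inversion integral with a smooth cutoff at $|x|\asymp1/|b|$. The inner part is $O(|b|^{-M-2})$. After $M+3$ integrations by parts, the outer part is at most
$$K|b|^{-M-3}\int_{|x|\ge1/|b|}|x|^{-M-1}\,dx\le K|b|^{-M-2}.$$
The remaining claims follow from the symmetries of $m_\delta$ and from $m_\delta(0)=0$. ∎

We use the elementary convolution bounds
$$K^{-1}\varrho\le\varphi*\varrho\le K\varrho,\qquad \varrho*\varrho\le K\varrho.$$
The lower bound follows by integrating over the unit ball. The upper bounds follow because $\varphi\le K\varrho$ and one of two vectors summing to $b$ has norm at least $|b|/2$.

For a constant $K_1$ and $\delta\le1/K_1$, let $\nu$ be the mixture that puts mass $1-K_1\delta$ at zero and mass $K_1\delta$ on $\varrho$. Define
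$$\pi_+=\varphi*\nu,\qquad \pi_-=(\varphi+\delta\psi_\delta)*\nu.$$
Then $\pi_+\ge K_1\delta\varrho/K$ and $|\pi_--\pi_+|\le K\delta\varrho$, where $K$ does not depend on $K_1$. Fixing $K_1$ sufficiently large makes both functions probability densities. They are even in each coordinate, and
$$\pi_\pm\le\varphi+K\delta\varrho.\tag{C2}$$

Their Fourier transforms satisfy $\hat\pi_-=\hat\pi_+e^{-\delta F/2}$. By Lemma C.1, for every $f\in\mathbb R^k$,
$$\hat\pi_-(U^\top f)\,e^{-(1-\delta/2)f^\top\Omega f/2}=\hat\pi_+(U^\top f)\,e^{-(1+\delta/2)f^\top\Omega f/2}.$$
These are the two characteristic functions of $y^{(i)}$ in (C1). Drawing the block effects independently from $\pi_\pm$ therefore gives $\mathbb P_+=\mathbb P_-$.

It remains to check the heritability bound. By (C2), the probability that any of the $2J$ block effects has norm above $J$ is $O(1/J)$. Moreover,
$$\int_{|b|\le J}|b|^2\pi_\pm(b)\,db\le h/200+K\delta\log J.$$
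Take $\delta$ to be a sufficiently small multiple of $1/\log J$, so that the right side is at most $h/100$. Markov's inequality gives
$$\Pr(|b_+|^2+|b_-|^2>hJ)\le0.02+O(1/J).$$
Lemma B.1 now yields $\mathcal R\ge1/(K\log J)$ for large $J$. ∎

### C.4 The generic thresholds

Write $U=[I_k,V]$. The map from the LD matrix to $(R,V)$ is a smooth submersion, so it suffices to exclude a null set of $(R,V)$.

We use the following fact. If $A\ne0$ is symmetric with zero diagonal, then $\operatorname{tr}(AR^{-1})\ne0$ for almost every correlation matrix $R$. Indeed, this function is analytic on a connected set, and its derivative at $I$ in the direction $A$ is $-\|A\|_F^2$.

Suppose first that $M\le2k-2$. Split the columns of $U$ into two groups of size at most $k-1$. Choose nonzero $f$ and $g$ orthogonal to the first and second group, respectively. They form a disjoint pair, and $A=fg^\top+gf^\top$ is nonzero with zero diagonal. Thus case (i) holds for almost every $R$.

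Suppose next that $2k-1\le M<k(k+1)/2$. For almost every $V$, any $k$ columns of $U$ are linearly independent. A nonzero vector is then orthogonal to at most $k-1$ columns, so there is no disjoint pair. The space $\mathcal U$ is a proper subspace of the symmetric matrices and contains all diagonal matrices. Any nonzero symmetric $A$ orthogonal to it has zero diagonal. Hence $\Omega\notin\mathcal U$ for almost every $R$, and case (ii) holds.

Finally, suppose that $M\ge k(k+1)/2$. If the columns of $V$ include all sums of two distinct coordinate vectors, then $\mathcal U$ contains every symmetric matrix. The corresponding determinant is thus a nonzero polynomial in $V$, so case (iii) holds for almost every $V$. ∎

## Appendix D. Proof of Theorem 4

We condition on the exposure effects. Since $q\ge q(0)>0$, we have $p_\lambda=\Theta_p(p_0)$. In addition, $\ell$ and its derivatives decay faster than any power.

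Put $e_j=Y_j-\beta r_jX_j$. Its second moment is uniformly bounded under the BRIVW conditions. Regard $N_j$ and $D_j$ as functions of a working matrix $C'$ near $C$. Their derivatives in $C'$ are bounded by $K(1+|e_j|)$, and their values are bounded by $K(1+|e_j|)(1+X_j^2)$.

Suppose that some $C'$ with $\|C'-C\|\le\delta$ changes the selection status of variant $j$. Then $\xi_j$ lies within $K\delta|X_j|$ of $\pm\lambda-X_j/\sqrt{c_1}$. For small $\delta$, the conditional probability of this event given $Z$ is at most $K\delta e^{-X_j^2/K}$.

Let $\mathbf u(C')$ and $\mathbf d(C')$ be the vectors with entries $N_j-\beta D_j$ and $D_j$ for selected variants, and zero otherwise. The preceding bounds show that
$$\Delta_j=\sup_{\|C'-C\|\le\delta}\big\{|\mathbf u_j(C')-\mathbf u_j(C)|+|\mathbf d_j(C')-\mathbf d_j(C)|\big\}$$
satisfies $\mathbb E\Delta_j+\mathbb E\Delta_j^2\le K\delta$.

By Theorem 2, $\|\hat C-C\|=O_p(\mathcal I_H^{-1/2})$. Since $\Delta_j$ is a supremum over $C'$, the bound applies although $\hat C$ depends on the same data. Replacing $C$ by $\hat C$ therefore changes the coordinate sums of $\mathbf u$ and $\mathbf d$ by
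$$O_p(p_0\mathcal I_H^{-1/2})=o_p(v_\lambda).$$
It changes the vectors themselves by $o_p(\sqrt{p_0})=o_p(v_\lambda)$ in Euclidean norm.

Because $v_\lambda=o_p(\kappa_\lambda p_\lambda)$, relation (1) shows that the ratio of the two denominators tends to one, and that
$$\tilde\beta-\hat\beta=o_p\{v_\lambda/(\kappa_\lambda p_\lambda)\}=o_p(\hat V^{1/2}).$$
In particular, $\tilde\beta$ is consistent. The residual vectors in $\tilde V$ and $\hat V$ differ in norm by at most
$$|\mathbf u(\hat C)-\mathbf u(C)|+|\tilde\beta-\beta|\,|\mathbf d(\hat C)-\mathbf d(C)|+|\tilde\beta-\hat\beta|\,|\mathbf d(C)|=o_p(v_\lambda).$$
By (1), $\tilde V/\hat V\to1$ in probability. Slutsky's theorem completes the proof. ∎
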